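# Sharp Coverage Limits for the Narrowest Conformal Prediction Interval on Time-Series

Claude

*Autonomous unpublished manuscript*

## Abstract

EnbPI (Xu and Xie, 2021) has a coverage gap of order $(\log T/T)^{1/3}+\delta_T^{2/3}$ under strongly mixing errors, where $T$ is the window length and $\delta_T$ the estimation error. We determine how much of this guarantee survives when the interval is chosen to be as narrow as possible, as in the extended version of the method. Fix a level $\alpha<1/2$. We construct finitely dependent errors with a nearly uniform density for which the limiting miscoverage is arbitrarily close to $2\alpha$, although the regression function is known. The constant $2\alpha$ is sharp.

We then consider a bounded, symmetric, unimodal error density with nonzero slope at the oracle endpoints, such as the Gaussian density. The worst-case gap has exact order $r_T+\delta_T^{1/3}$. Here $r_T$ is $T^{-1/3}$ under finite dependence, $(\log T/T)^{1/3}$ under geometric mixing, and $T^{-\nu/(3\nu+1)}$ under polynomial mixing of order $\nu>1$. The worst case ranges over the error processes and residuals that these assumptions allow.

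## 1. Introduction

A prediction interval for a time-series should cover the next response with a prescribed probability, and it should be short. Xu and Xie (2021) address the first requirement with EnbPI, which calibrates a symmetric interval on a sliding window of residuals. They leave the analysis of widths as an extension. The extended version (Xu and Xie, 2023) addresses the second requirement with a line search. Among all pairs of residual quantiles at levels $\beta$ and $1-\alpha+\beta$, it selects the closest pair.

This step appears harmless. The empirical distribution of the residuals converges uniformly, so all candidate intervals have nearly the right mass at once. Under dependence, however, the mass of the selected interval need not be its coverage. If several candidates have almost the same width, a single observation can decide between them, however long the window is. That observation may also carry information about the next error.

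### 1.1 Contributions

- Under the assumptions of EnbPI, the supremum of the limiting miscoverage of the narrowest interval is exactly $2\alpha$ (Theorem 1). The lower bound uses finitely dependent errors and no estimation error.
- For a regular symmetric unimodal density, validity is restored. We prove matching upper and lower bounds on the coverage gap under finite dependence, geometric mixing and polynomial mixing (Theorems 2 and 3).
- Consequently, the strong-mixing guarantee of Xu and Xie (2023, Theorem 2 and Corollary 2) does not hold for the interval returned by the line search. Its rate fails even for errors with a Gaussian marginal. The symmetric interval of Xu and Xie (2021), and intervals with fixed $\beta$, are not affected.

### 1.2 Literature review

For a fixed conformity score, coverage under $\beta$-mixing is well understood (Oliveira et al., 2024; Barber and Pananjady, 2026). The latter work gives a loss of $O(1/T)$ under finite dependence. Zhai, Cheng and Wu (2026) control both coverage and length under functional dependence, without selecting the interval by its width. Jiang et al. (2026) adapt the jackknife to time-series by leaving a window out of the fitted model. In our two main examples the fitted model is exact.

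For independent data, the narrowest interval containing a given fraction of the sample is the classical *shorth*. Under regularity conditions its location fluctuates at rate $T^{-1/3}$ (Kim and Pollard, 1990). Its undercoverage is at most of order $T^{-1/2}$ and was studied by Frey (2013). We know of no earlier result showing that selection by width causes a nonvanishing loss under finite dependence.

Several ideas below are borrowed. The alternation in our examples is the standard way to defeat follow-the-leader in online learning (Cesa-Bianchi and Lugosi, 2006). Our task is to realize it within a stationary, weakly dependent sequence and a sliding window. Lemma 2 localizes the chaining and random-sign arguments of Rio (2017, Chapter 7). Lemma 3 uses peeling, as in Kim and Pollard (1990). Section 4.2 uses a moving-minimum process of a kind familiar in extreme value theory.

## 2. Problem Setup and Algorithm

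### 2.1 Data and objective

Let $Y_t=f(X_t)+\epsilon_t$, where $(\epsilon_t)$ is strictly stationary with CDF $F$. Its strong mixing coefficients are $a_0=1/4$ and
$$a_j=\sup\{|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|:\ E\in\sigma(\epsilon_t,t\le0),\ E'\in\sigma(\epsilon_t,t\ge j)\}.$$
The process is *finitely dependent* if $a_j=0$ for some $j$.

Given leave-one-out predictors $\hat f_{-t}$, the signed residuals are $\hat\epsilon_t=Y_t-\hat f_{-t}(X_t)$. We call them *exact* if $\hat\epsilon_t=\epsilon_t$. This is the case when the regression algorithm returns $f$.

### 2.2 Interval construction

Fix $\alpha\in(0,1/2)$ and an integer $k$ with $|k-(1-\alpha)T|\le2$. Let $\hat I$ be a shortest closed interval containing at least $k$ of $\hat\epsilon_1,\dots,\hat\epsilon_T$. All results hold for every rule of breaking ties. The prediction interval is $\hat f_{-(T+1)}(X_{T+1})+\hat I$, and its miscoverage is
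$$M_T=\mathbb P(\hat\epsilon_{T+1}\notin\hat I).$$
If the $\beta$ quantile is the $\lceil\beta T\rceil$-th order statistic, the exact line search over $\beta\in(0,\alpha]$ returns this interval with $k=\lfloor(1-\alpha)T\rfloor+1$.

## 3. Theoretical Analyses

### 3.1 Coverage guarantees and their limits

The first two assumptions are those of EnbPI. The condition on the test residual is taken from the extended version.

**Assumption 1 (Data regularity).** $\sum_j a_j<\infty$, and $F$ is Lipschitz with constant $L$.

**Assumption 2 (Estimation quality).** Almost surely, $T^{-1}\sum_{t\le T}(\hat\epsilon_t-\epsilon_t)^2\le\delta_T^2$ and $|\hat\epsilon_{T+1}-\epsilon_{T+1}|\le\delta_T$.

**Theorem 1 (Worst-case miscoverage).**

(a) Under Assumptions 1 and 2, for $T\ge2$,
$$M_T\le2\alpha+C\big((\log^2T/T)^{1/3}+\delta_T^{2/3}\big),$$
where $C$ depends only on $L$ and $\sum_j a_j$.

(b) For every $\eta>0$ there is a stationary, finitely dependent error process such that, with exact residuals,
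$$\liminf_{T\to\infty}M_T\ge2\alpha-\eta .$$
Its marginal law is supported on an interval and has density between $1-\eta$ and $1+\eta$ there.

The law in part (b) has many shortest intervals of mass $1-\alpha$. We next exclude this possibility and quantify the dependence. Let $\lambda:(0,1]\to[1,\infty)$ be one of the functions below, and let $r_T$ solve $Tr_T^3=\lambda(r_T)$.

| Dependence | $\lambda(u)$ | Order of $r_T$ |
|---|---|---|
| Finite | $1$ | $T^{-1/3}$ |
| Geometric mixing | $\log(e/u)$ | $(\log T/T)^{1/3}$ |
| $a_j=O(j^{-\nu})$, $\nu>1$ | $u^{-1/\nu}$ | $T^{-\nu/(3\nu+1)}$ |

**Assumption 3 (Mixing rate).** There is $A\ge1$ such that $a_j\le u$ whenever $u\in(0,1]$ and $j\ge A\lambda(u)$.

**Assumption 4 (Shape).** $F$ has a bounded even density $F'$ that is nonincreasing on $[0,\infty)$. The density is continuously differentiable near $\zeta=F^{-1}(1-\alpha/2)$, and $F''(\zeta)<0$.

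In the next two theorems, constants depend only on $\alpha$, $F$, $\lambda$ and $A$.

**Theorem 2 (Upper bound).** Under Assumptions 2–4,
$$|M_T-\alpha|\le C\big(r_T+\delta_T^{1/3}\big).$$

**Theorem 3 (Lower bounds).** Fix $\lambda$ and any $F$ satisfying Assumption 4. There are $A_0,c,C,\delta_0>0$ with the following properties.

(a) There is a stationary process with marginal $F$, satisfying Assumption 3 with $A=A_0$, for which exact residuals give
$$M_T\ge\alpha+c\,r_T\quad\text{for all large }T.$$

(b) There is a stationary $1$-dependent process with marginal $F$ such that, for all large $T$ and all $\delta_T\le\delta_0$, some residuals satisfying Assumption 2 give
$$M_T\ge\alpha+c\,\delta_T^{1/3}-Cr_T.$$
The first $T$ residuals are functions of $\epsilon_1,\dots,\epsilon_T$, and the test residual is exact.

Taking the larger of the two lower bounds shows that Theorem 2 is sharp up to a constant whenever $A\ge\max(A_0,2)$, $T$ is large and $\delta_T\le\delta_0$.

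### 3.2 Remarks

**Rates.** Under Assumption 4, the rate $(\log T/T)^{1/3}$ of Xu and Xie (2021) is exactly right for the narrowest interval under geometric mixing. Under every polynomial mixing rate the worst-case exponent is below $1/3$, and it approaches $1/4$ as $\nu\downarrow1$. The exponent of $\delta_T$ drops from $2/3$ to $1/3$.

**Assumption implications.** The reduction in Xu and Xie (2023, Section 3.1) treats $\beta$ as a fixed number. Substituting the minimizer requires control of its dependence on $\epsilon_{T+1}$, which mixing does not provide.

A time gap provides that control. Suppose Assumption 1 holds, the residuals are exact, and $\hat I$ is computed from the first $\lfloor T/2\rfloor$ errors only. For each endpoint $x$, round $F(x)$ up and down to a grid of mesh $T^{-1/2}$ and apply the definition of mixing to each grid value. Coverage and expected mass then differ by $O(T^{-1/2}+\sqrt T\,a_{\lfloor T/2\rfloor})=O(T^{-1/2})$. By (1) in the Appendix, the coverage gap is $O(\log T/\sqrt T)$.

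**Applicability.** The processes in Theorems 1(b) and 3(a) do not depend on $T$. Suppose the window slides after every observation and ties are broken by a fixed rule. By the ergodic theorem, $M_T$ is then also the almost sure long-run fraction of misses.

The examples are worst cases. The dependence range in Theorem 1(b) grows as $\eta\downarrow0$. In Theorem 3(a), a Gaussian $F$ does not make the process jointly Gaussian. Theorem 3(b) concerns what Assumption 2 can guarantee, and makes no claim about a particular learner.

### 3.3 Proof sketch

The examples for Theorems 1(b) and 3(a) make several intervals contain equally many errors, apart from a few errors at the two ends of the window. These intervals also have almost equal lengths. The following observation shows that the few exceptional errors decide which one is selected.

**Lemma 1.** Suppose the $T$ residuals are pairwise more than $\vartheta\ge0$ apart. Then $\hat I$ contains exactly $k$ of them. Any shorter interval contains at most $k-1$, and any interval of length at most $|\hat I|+\vartheta$ contains at most $k$.

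For the upper bound, moving the oracle interval $[-\zeta,\zeta]$ by $h$ loses mass of order $h^2$. The empirical mass fluctuates on that scale by $\sqrt{h\lambda(h)/T}$. These quantities balance at $h=r_T$.

From now on write $r=r_T$, and use $\lesssim$ for inequality up to a constant. Let $F(I)$ be the mass of an interval $I$, and put
$$S_n(g)=\sum_{t\le n}\{g(\epsilon_t)-\mathbb Eg(\epsilon_t)\},\qquad S_n(I)=S_n(\mathbf 1_I).$$

**Lemma 2.** Suppose Assumption 3 holds and $F$ is continuous. Let $n\le T$ and $T^{-2/5}\le h\le1$, and let $B$ be an interval with $F(B)\le h$. Then, with the supremum taken over intervals,
$$\mathbb E\sup_{I\subset B}S_n(I)^2\lesssim Th\lambda(h).$$

The selected interval may depend strongly on recent errors. Its distance from the oracle interval, however, has a bound that does not. Set $q=\lceil A\lambda(r^2)\rceil$, and call a random variable *early* if it is a function of $\epsilon_1,\dots,\epsilon_{T-q}$.

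**Lemma 3.** Under Assumptions 2–4, for large $T$ and small $\delta_T$, there is an early variable $D\in[0,1]$ with $\mathbb P(D>x)\lesssim r^2/x^2$ for all $x>0$. On $\{D<1\}$, the endpoints of $\hat I$ are within $D+C\delta_T^{1/3}$ of $-\zeta$ and $\zeta$, respectively.

**Lemma 4.** Under Assumptions 3 and 4, every early $Z\in[0,1]$ satisfies
$$\mathbb P\big(\big||\epsilon_{T+1}|-\zeta\big|\le Z\big)\lesssim\mathbb EZ+r^2\log T .$$

Section 4 constructs the two main examples. Appendix A contains all proofs.

## 4. Examples

### 4.1 Nearly uniform errors

**Cells and candidates.** Fix integers $m\ge4$ and $K\ge1$, and put $w=\alpha/m$. For $1\le i\le m$, define the left and right cells
$$\mathsf L_i=((i-1)w,\,iw),\qquad \mathsf R_i=1-\alpha+\mathsf L_i .$$
For $1\le j\le m-1$, *candidate $j$* is the interval $[jw,\,1-\alpha+jw]$. It covers $\mathsf L_i$ if and only if $j<i$, and it covers $\mathsf R_i$ if and only if $j\ge i$.

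**A word.** Treat the cells as letters. For $i=2,\dots,m-1$, define *phase $i$* to be
$$(\mathsf R_{i-1}\mathsf L_{i+1})^2\ (\mathsf R_i\mathsf L_i)^K\ (\mathsf L_{i-1}\mathsf R_{i+1})^2 .$$
The $2K$ central positions of a phase are its *middle*. Concatenate the phases. For each $i$, the letters $\mathsf L_i$ and $\mathsf R_i$ occur equally often, and at most $K+4$ times. Append pairs $\mathsf R_i\mathsf L_i$ until every letter occurs exactly $K+4$ times. The resulting word has length $N=2m(K+4)$, and the fraction of middle positions is
$$\varphi=\frac{K(m-2)}{(K+4)m}.$$

**Stationary placement.** Mark each integer independently with probability $\pi$. Immediately after each mark, place up to $J$ consecutive copies of the word, stopping before any copy that would contain a mark. A given time lies in a copy with probability
$$N\pi\sum_{l=1}^J(1-\pi)^{lN}.$$
This tends to $1$ if $J\to\infty$ and then $\pi\to0$. For fixed $J$ it is continuous in $\pi$ and vanishes at $\pi=0$. We can therefore choose $J$ and $\pi$ to make it exactly $2\alpha$.

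**Values.** For each copy, draw independent uniform offsets $O_1,\dots,O_{K+4}$ from $(0,w)$. At the $l$-th occurrence of any letter in that copy, let $U_t$ be the left endpoint of its cell plus $O_l$. At times outside all copies, draw $U_t$ independently and uniformly from $(\alpha,1-\alpha)$.

Each cell has probability $w$, so $U_t$ is uniform on $(0,1)$. The process is a finite-window function of an i.i.d. sequence, so it is stationary and finitely dependent.

Finally, let $s(u)$ be the minimum of $w/2$ and the distance from $u$ to $\{1-\alpha+jw:1\le j\le m-1\}$. For small $\kappa>0$, put
$$\epsilon_t=\Psi(U_t),\qquad \Psi(u)=u+\kappa s(u)+\kappa(u-1+\alpha)_+\,s(u)^{10}.$$
Since $|\Psi'-1|\le2\kappa$ almost everywhere, the density of $\epsilon_t$ is as close to $1$ as desired. The second term of $\Psi$ draws the narrowest interval toward the candidates. The third gives a very slight preference to smaller $j$.

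### 4.2 Errors with a prescribed symmetric marginal

Let $F$ satisfy Assumption 4, and define
$$Q(v)=F^{-1}(1-\alpha/2+v),\qquad\psi(v)=v+v^{31},\qquad e(v)=Q(\psi(v))-Q(v).$$
Near zero, $Q$ is twice continuously differentiable with $Q'>0$, and
$$e'(v)=31v^{30}Q'(\psi(v))+O(|v|^{31}).$$
Fix $b\in(0,\alpha/8)$ so small that $Q$ has these properties on $[-2b,2b]$ and $e$ is strictly increasing on $[-b,b]$.

**A persistent uniform process.** Put $\tau(u)=\lceil\lambda(\min(u,1))\rceil$. Take a Poisson process of points $(s,u)\in\mathbb Z\times(0,\infty)$ with intensity $du/\tau(u)$ for each $s$. A point is *active* at times $s,\dots,s+\tau(u)-1$, and it carries an independent fair sign.

The heights $u$ of the points active at time $t$ form a unit-rate Poisson process. Let $u_t$ be the smallest height and $\xi_t$ the sign of that point. Then $R_t=1-\exp(-u_t)$ is uniform on $(0,1)$. Independently for each $t$, draw $R_t'$ uniformly from the dyadic interval $(2^{-l-1},2^{-l}]$ containing $R_t$. The variable $V_t=b\,\xi_tR_t'$ is uniform on $(-b,b)$.

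**Pairs.** Take independent Bernoulli variables $B_t$ with parameter $\pi$ satisfying $\pi(1-\pi)=2b$. A *pair* starts at $t$ if $(B_t,B_{t+1})=(1,0)$, so pairs cannot overlap. Its *upper* and *lower* members are
$$\epsilon_t=Q(\psi(V_t)),\qquad\epsilon_{t+1}=-Q(V_t),$$
and $V_t$ is its *parameter*.

On the scale of $F(\epsilon_t)$, lower members contribute density $1$ on $\alpha/2+(-b,b)$. Upper members contribute density $1/\psi'(v)\le1$ at $1-\alpha/2+\psi(v)$. At all other times, draw an independent *single* from the normalized remainder of $F$. The marginal law is then exactly $F$.

For $z\le b$, define the zone
$$\mathcal Z(z)=Q(\psi([-z,z]))\ \cup\ \big(-Q([-z,z])\big).$$
The probability that $\epsilon_t$ is a single lying in $\mathcal Z(z)$ is $2\psi(z)-2z=2z^{31}$.

**Mixing.** If $j\ge\lambda(u)$, the expected number of Poisson points active at both times $0$ and $j$ is at most $\mathrm{Leb}\{\tau>j\}\le u$. Deleting those points makes $(V_t)_{t\le0}$ and $(V_t)_{t\ge j}$ independent, and it changes the construction with probability at most $u$. Hence the errors satisfy $a_j\le3u$ whenever $j\ge\max(3,\lambda(u)+1)$. Assumption 3 follows for some $A_0$. It holds for $(R_t)$ by the same argument.

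## 5. Conclusion and Extension

Choosing the narrowest residual interval can nearly double the miscoverage, even with finitely dependent errors and a known regression function. For a regular symmetric unimodal density the loss vanishes, at the worst-case rate $r_T+\delta_T^{1/3}$.

Two questions remain. The main examples use nearly deterministic relations between neighboring errors, and it would be useful to know the sharp rate when each error has a bounded conditional density given the past. One could also ask how much regularization of the line search is needed to restore validity without a time gap.

## Appendix A. Proofs

### A.1 Preliminaries

We use three results from Rio (2017).

First, variables bounded by $1$ and separated by lag $j$ have covariance at most $4a_j$ in absolute value.

Second, by Proposition 7.1 there, for continuous $F$,
$$\mathbb E\sup_I S_n(I)^2\le Cn\Big(\sum_j a_j\Big)\log^2(2n).\tag{1}$$

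Third, by Theorem 6.3 there, for bounded $g$ and $p>2$,
$$\mathbb E|S_n(g)|^p\le C_p\Big\{s_n(g)^p+n\int_0^1\#\{j\ge0:2a_j>u\}^{p-1}\,G(u)^p\,du\Big\}.\tag{2}$$
Here $s_n(g)^2=\sum_{s,t\le n}|\mathrm{Cov}(g(\epsilon_s),g(\epsilon_t))|$, and $G$ is the upper-tail quantile function of $|g(\epsilon_1)-\mathbb Eg(\epsilon_1)|$.

Each of the three functions $\lambda$ is nonincreasing and satisfies
$$\lambda(u)\le1/u,\qquad\lambda(uv)\le\lambda(u)\lambda(v),\qquad\lim_{u\to0}u\lambda(u)=0,\qquad\int_0^h\lambda^{p-1}\lesssim h\lambda(h)^{p-1}.$$
The last bound holds for every $p\ge2$, subject to $p<\nu+1$ in the polynomial case. It follows that
$$T^{-1/3}\le r\le T^{-1/4},\qquad a_q\le r^2,\qquad q/T\lesssim r^3\lambda(r)=o(r^2).\tag{3}$$

Let $\tilde F(I)$ be the fraction of $\epsilon_1,\dots,\epsilon_T$ in $I$, and let $\Delta=\sup_I|\tilde F(I)-F(I)|$. Write $\delta=\delta_T$ and $\gamma=\delta^{2/3}$. Assumption 2 gives
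$$\#\{t\le T:|\hat\epsilon_t-\epsilon_t|>\gamma\}\le T\gamma.\tag{4}$$

### A.2 Proofs of Lemma 1 and Theorem 1

**Lemma 1.** The claim about shorter intervals is the definition of $\hat I$. Suppose an interval of length at most $|\hat I|+\vartheta$ contains $k+1$ residuals. Removing the largest leaves $k$ residuals that span less than $|\hat I|$, a contradiction. This applies in particular to $\hat I$ itself. ∎

**Theorem 1(a).** We may assume $\delta\le1$. On $\{\Delta\le x\}$, put $y=x+\gamma+2/T$. By (4), the interval obtained by enlarging $\hat I$ by $\gamma$ on each side has mass at least $1-\alpha-y$. It therefore contains every point at which $F$ lies in $(\alpha+y,1-\alpha-y)$. Since $\delta\le\gamma$, the test residual is covered whenever
$$\alpha+y+2L\gamma<F(\epsilon_{T+1})<1-\alpha-y-2L\gamma .$$
Thus $M_T\le2\alpha+2y+4L\gamma+\mathbb P(\Delta>x)$. Take $x=(\log^2T/T)^{1/3}$ and apply (1) with Markov's inequality. ∎

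**Theorem 1(b).** Use the process of Section 4.1, and put $z=T^{-1/3}$.

*Step 1: $\hat I$ is close to a candidate.* Write $\hat I=\Psi([u_1,u_2])$ and $\Delta'=\Delta+2/T$. By (1), $\Delta'=o_{\mathbb P}(z)$. The errors are almost surely distinct, so $|u_2-u_1-(1-\alpha)|\le\Delta'$. When $\Delta'$ is small we have $u_1<1-\alpha$, and hence
$$|\hat I|\ge1-\alpha-\Delta'-\kappa w/2+\kappa s(u_2).$$
The interval $\Psi([w-\Delta',\,1-\alpha+w])$ contains at least $k$ errors and has length $1-\alpha+\Delta'-\kappa w/2$. Therefore $\kappa s(u_2)\le2\Delta'$. With probability tending to one, $u_1$ and $u_2$ are thus within $z$ of the endpoints of some candidate $\hat\jmath$.

*Step 2: the incomplete words determine $\hat\jmath$.* Given the placement of the words, two values $U_s,U_t$ are either independent with bounded densities or at least $w$ apart. So, with probability tending to one, all errors in the window are more than $T^{-3}$ apart. Also with probability tending to one, no $U_t$ with $t$ within $N$ of either end of the window lies within $z$ of a cell boundary. We work on these events.

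For each candidate $j$, let $I_j=\Psi([u_1,u_2]+(j-\hat\jmath)w)$. Then
$$|I_j|-|\hat I|=\kappa(j-\hat\jmath)w\,s(u_2)^{10}.$$
This difference is $O(T^{-10/3})$. It is negative for $j<\hat\jmath$, because $u_2$ is a sample point and so $s(u_2)>0$ almost surely. By Lemma 1, $\hat\jmath$ is the smallest $j$ that maximizes the number of errors in $I_j$.

Errors outside the words belong to every $I_j$. A complete word also contributes equally to every $I_j$, since a shift by $w$ loses $K+4$ of its points on one side and gains $K+4$ on the other. Only words cut by the ends of the window matter. Each of their points lies in $I_j$ exactly when candidate $j$ covers its cell.

*Step 3: the next error is missed.* Every candidate covers exactly one of $\mathsf L_i,\mathsf R_i$. A complete phase therefore contributes equally to all candidates. The two letters $\mathsf R_{i-1}\mathsf L_{i+1}$ contribute $1+\mathbf 1\{j\in\{i-1,i\}\}$. Hence the part of a word preceding a middle position of phase $i$ contributes a constant plus
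$$g_{i,\iota}(j)=2\cdot\mathbf 1\{j\in\{i-1,i\}\}+\iota\,\mathbf 1\{j\ge i\},$$
where $\iota=0$ if that position holds $\mathsf R_i$ and $\iota=1$ if it holds $\mathsf L_i$.

Suppose time $T+1$ is in the middle of phase $i$. Suppose also that time $1$ is either outside all words or in the middle of a phase $i'$ with $|i-i'|\ge2$. Up to a constant, the count in $I_j$ is then $g(j)$, where $g=g_{i,\iota}$ or $g=g_{i,\iota}-g_{i',\iota'}$. In both cases,
$$g(i-1)\ge1,\qquad g(i)=g(i-1)+\iota,\qquad g(j)\le\iota\ \text{ for }j\notin\{i-1,i\}.$$
If $\iota=0$, then $\hat\jmath=i-1$, which does not cover the next letter $\mathsf R_i$. If $\iota=1$, then $\hat\jmath=i$, which does not cover the next letter $\mathsf L_i$.

Time $T+1$ is a middle position with probability $2\alpha\varphi$. For large $T$, the position at time $1$ is independent of it, and is as required with probability at least $\varphi-3/m$. Thus
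$$\liminf_{T\to\infty} M_T\ge2\alpha\varphi(\varphi-3/m).$$
This exceeds $2\alpha-\eta$ for large $m$ and $K$. ∎

### A.3 Proof of Lemma 2

After applying $F$, we may assume the errors are uniform on $(0,1)$. Put $\sigma^2=Th\lambda(h)$.

Let $g_1,g_2,\dots$ be finitely many functions bounded by $1$, with disjoint supports in $B$. Fix $s,t$. Let $e_i$ be the sign of $\mathrm{Cov}(g_i(\epsilon_s),g_i(\epsilon_t))$, and let $\chi_i$ be independent fair signs. Then
$$\sum_i|\mathrm{Cov}(g_i(\epsilon_s),g_i(\epsilon_t))|=\mathbb E_\chi\mathrm{Cov}\Big(\sum_i\chi_ig_i(\epsilon_s),\sum_i\chi_ie_ig_i(\epsilon_t)\Big)\le\min(h,4a_{|s-t|}).$$
Moreover, $\sum_j\min(h,a_j)=\int_0^h\#\{j:a_j>u\}\,du\lesssim h\lambda(h)$. Define $\omega(I)=\sup_{|g|\le\mathbf 1_I}s_n(g)^2$. We conclude that $\sum_i\omega(I_i)\le C_0\sigma^2$ for disjoint intervals $I_i\subset B$.

The function $\omega$ is monotone and continuous in the endpoints of $I$. Cutting greedily from the left divides $B$ into at most $2^j+1$ intervals with $\omega\le C_0\sigma^22^{-j}$. Common refinements give nested partitions $\mathcal P_j$ with $O(2^j)$ cells, the same bound on $\omega$, and $\mathcal P_0=\{B\}$.

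Fix $p>2$, with $p<\nu+1$ in the polynomial case. If $|g|\le\mathbf 1_B$, then $G(u)\le2\cdot\mathbf 1\{u<h\}+h$. Since $\lambda(h)/(Th)\le T^{-1/5}$, inequality (2) gives
$$\mathbb E|S_n(g)|^p\lesssim s_n(g)^p+Th\lambda(h)^{p-1}\le s_n(g)^p+\sigma^pT^{-(p-2)/10}.$$
Let $J$ be the largest integer with $2^{Jp/2}\le T^{(p-2)/10}$. For $j\le J$, any family of $O(2^j)$ functions bounded by $1$, each supported in one cell of $\mathcal P_j$, therefore satisfies
$$\Big(\sum_g\mathbb E|S_n(g)|^p\Big)^{1/p}\lesssim\sigma\,2^{-j(1/2-1/p)}.\tag{5}$$

For $x\in B$, let $x_j$ be the left endpoint of its cell in $\mathcal P_j$. As $x$ varies, $[x_j,x_{j+1})$ ranges over $O(2^j)$ intervals, each inside a cell of $\mathcal P_j$. Summing (5) over $j<J$ gives
$$\Big\|\sup_x|S_n([x_0,x_J))|\Big\|_p\lesssim\sigma .$$

To treat $[x_J,x)$, bisect each cell $E\in\mathcal P_J$ repeatedly by length, down to depth $\lceil\log_2T\rceil$. At a fixed depth, put $g_E=\sum_{I\subset E}\chi_I\mathbf 1_I$, where the sum is over the pieces at that depth and the $\chi_I$ are independent fair signs. Jensen's inequality gives
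$$\max_{I\subset E}|S_n(I)|^p\le\mathbb E_\chi|S_n(g_E)|^p .$$
By (5), the maximum over all pieces at that depth has $L^p$ norm $O(\sigma2^{-J(1/2-1/p)})$. This is $\sigma$ times a negative power of $T$, so the sum over all depths is $O(\sigma)$.

The interval $[x_J,x)$ is a union of at most one piece per depth and a part of one finest piece $I$. That part contributes at most $|S_n(I)|+1$, since $nF(I)\le1$. Finally, every subinterval of $B$ is obtained from intervals $[x_0,x)$ by differences and monotone limits, up to a null set. ∎

### A.4 Proofs of Lemmas 3 and 4 and Theorem 2

Let $\mu=F'(\zeta)>0$, and put $H(y)=\int_\zeta^y(\mu-F')$ for $y\ge0$. By Assumption 4, $H(y)\ge c_0\min\{(y-\zeta)^2,1\}$ for some $c_0>0$. Also $H(y)\lesssim(y-\zeta)^2$ near $\zeta$.

Let $W(h)$ be the supremum of $|S_T(I)|/T$ over intervals $I$ contained in $[\zeta-h,\zeta+h]$ or in $[-\zeta-h,-\zeta+h]$. If $x,y\ge0$ are within $h$ of $\zeta$, then
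$$\big|\tilde F([-x,y])-\tilde F([-\zeta,\zeta])-\mu(x+y-2\zeta)+H(x)+H(y)\big|\le2W(h).\tag{6}$$
The same holds for $(-x,y)$.

Define early variables $W^\circ(h)$ and $\Delta^\circ$ by replacing $S_T/T$ with $S_{T-q}/T$. By (3), for large $T$ they differ from $W(h)$ and $\Delta$ by at most $r^2$.

**Lemma 3.** Suppose $\Delta+\gamma$ is below a sufficiently small constant. Let $y_0$ be the smallest number with $\tilde F([-y_0,y_0])\ge k/T+\gamma$. Then
$$\tilde F((-y_0,y_0))\le k/T+\gamma,\qquad|y_0-\zeta|\le h_0:=C(\Delta+\gamma+1/T).$$
By (4), $|\hat I|\le2y_0+2\gamma$. Let $[-x,y]$ be $\hat I$ enlarged by $\gamma$ on each side. Then
$$x+y\le2y_0+4\gamma,\qquad\tilde F([-x,y])\ge k/T-\gamma .$$
Its mass exceeds $1/2$, so $x,y>0$. Put $d=\max(|x-\zeta|,|y-\zeta|)$. Applying (6) to $[-x,y]$ and $(-y_0,y_0)$ and subtracting gives
$$c_0\min(d^2,1)\le C(\gamma+h_0^2)+4W(\max(d,h_0)).$$
Since $W\le\Delta$, this forces $d<1$. It also shows that either $d\le C(\sqrt\gamma+\Delta^\circ+r)$, or else $d\ge r$ and $W^\circ(d)\ge c_0d^2/16$.

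Let $D_0$ be the largest dyadic $h\in[r,1]$ with $W^\circ(h)\ge c_0h^2/64$, or zero if there is none. In the second alternative, $d\le D_0$. For $h\ge r$, Lemma 2 gives
$$\mathbb P\big(W^\circ(h)\ge c_0h^2/64\big)\lesssim\frac{\lambda(h)}{Th^3}\le(r/h)^3.$$
By (1) and (3), $\mathbb E(\Delta^\circ)^2\lesssim r^2$.

Take $D=\min\{1,\ D_0+C_1(\Delta^\circ+r)\}$ with $C_1$ large. It has the stated tail. For small $\delta$, the event $D<1$ ensures the smallness of $\Delta+\gamma$ assumed above. The endpoints of $\hat I$ are then within $d+\gamma\le D+C\delta^{1/3}$ of $-\zeta$ and $\zeta$. ∎

**Lemma 4.** Put $d=||\epsilon_{T+1}|-\zeta|$. If $1/T<d\le Z$, then $d\le x$ and $Z>x/2$ for some dyadic $x\in[1/T,1]$. For each $x$, this event has probability at most $4Lx\,\mathbb P(Z>x/2)+a_q$. Sum over $x$, add $\mathbb P(d\le1/T)\le4L/T$, and use (3). ∎

**Theorem 2.** We may assume $T$ is large and $\delta$ is small. On $\{D\le1/2\}$, the events $\{\hat\epsilon_{T+1}\in\hat I\}$ and $\{|\epsilon_{T+1}|\le\zeta\}$ can differ only if
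$$\big||\epsilon_{T+1}|-\zeta\big|\le D+C\delta^{1/3}+\delta .$$
The second event has probability $1-\alpha$. Lemma 3 gives $\mathbb ED\lesssim r$ and $\mathbb P(D>1/2)\lesssim r^2$. Lemma 4 completes the proof. ∎

### A.5 Proof of Theorem 3(a)

Use the process of Section 4.2, and put $z=T^{-1/10}$.

*Step 1: a typical event.* Let $\mathcal G$ be the event on which the following hold:

1. $\hat I=[-Q(v_-),\,Q(\psi(v_+))]$ for some $v_-,v_+\in[-z,z]$.
2. No single among $\epsilon_1,\dots,\epsilon_{T+1}$ lies in $\mathcal Z(z)$.
3. The errors in the window are pairwise more than $T^{-3}$ apart.

By Lemma 3, the first condition fails with probability $O(r^2/z^2)$. The second fails with probability $O(Tz^{31})$.

For the third, condition on the Poisson points, their signs and $(B_t)$. Different pairs and singles are then independent. Singles have bounded density, and members of a pair starting at $t$ have density $O(1/R_t)$. The two members of one pair are far apart. Thus any two errors are within $T^{-3}$ of each other with probability
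$$O\big(\mathbb E\min(1,T^{-3}/R_1)\big)=O(T^{-3}\log T).$$
By a union bound and (3), $\mathbb P(\mathcal G^c)=o(r)$.

On $\mathcal G$ we have $F(\hat I)=1-\alpha+\psi(v_+)+v_-$ and $\tilde F(\hat I)=k/T$. So, for large $T$,
$$|v_++v_-|\le\Delta^\circ+2r^2.\tag{7}$$
Put $v_*=\min(v_+,v_-)$.

*Step 2: a paired test error always faces the shorter side.* We claim that, on $\mathcal G$ and outside a further event of probability $o(r)$,
$$\text{if }\epsilon_{T+1}\text{ belongs to a pair with parameter }V\text{ and is covered, then }V\le v_*.\tag{8}$$

Compare $\hat I$ with the mirrored interval $I'=[-Q(v_+),\,Q(\psi(v_-))]$. A complete pair with parameter $v$ contributes $\mathbf 1\{v\le v_+\}+\mathbf 1\{v\le v_-\}$ to both. The two intervals contain the same singles, and
$$|\hat I|-|I'|=e(v_+)-e(v_-)=O(z^{31})=o(T^{-3}).$$

Suppose first that $\epsilon_{T+1}$ is an upper member. The only possible incomplete pair in the window is a lower member at time $1$. If $v_+>v_-$, then $I'$ is strictly shorter than $\hat I$. It also extends farther left, so it contains at least as many errors. This contradicts Lemma 1. Hence $v_*=v_+$, which gives (8).

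Suppose next that $\epsilon_{T+1}$ is a lower member and (8) fails. Then $v_+<V\le v_-$. Its partner $\epsilon_T$ belongs to $I'$ but not to $\hat I$. By Lemma 1, $I'$ cannot contain $k+1$ errors. So $\epsilon_1$ must be a lower member with parameter in $(v_+,v_-]$.

In that case, both $\epsilon_1$ and $\epsilon_{T+1}$ are within $D$ of $-\zeta$. Put $Z=D\,\mathbf 1\{|\epsilon_1+\zeta|\le D\}$, which is early. With $y=r^{2/3}$,
$$\mathbb EZ\le2Ly^2+\mathbb E[D;\,D>y]\lesssim y^2+r^2/y\lesssim r^{4/3}.$$
By Lemma 4, this exception has probability $o(r)$. This proves (8).

On $\mathcal G$, a single is covered exactly when it lies in $[-\zeta,\zeta]$. A pair member lies in $[-\zeta,\zeta]$ exactly when $V\le0$. Therefore (8) gives
$$M_T-\alpha\ge\mathbb P(\mathcal G,\ \text{paired},\ v_*<V\le0)-\mathbb P(\mathcal G,\ \text{paired},\ 0<V\le v_*)-o(r).\tag{9}$$
By (7), the second event places $\epsilon_{T+1}$ within $C(\Delta^\circ+r^2)$ of $\pm\zeta$. By Lemma 4 and (1), its probability is $O(T^{-1/2}\log T+r^2\log T)=o(r)$.

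It remains to show that $v_*\le-cr$ with probability bounded away from zero.

*Step 3: a fluctuation of the required size.* Let $\theta\in(0,1/2)$ be a constant to be chosen. Take $\rho$ to be a power of $1/2$ with $h=b\rho\in[\theta r,2\theta r]$. Put $n=T-q$, $\sigma^2=Th\lambda(h)$, and
$$Y=S_n\big((\zeta,\,Q(\psi(h))]\big)-S_n\big([-\zeta,\,-Q(-h))\big).$$
The constants in this step do not depend on $\theta$, although the required size of $T$ does.

We have $\mathbb EY=0$, and $\mathbb EY^2\lesssim\sigma^2$ by Lemma 2. A complete pair starting at $t$ contributes $\xi_t\mathbf 1\{R_t\le\rho\}$ to the uncentered count. Singles, incomplete pairs and the centering contribute $O(1)$ in $L^1$. Averaging over $(B_t)$ and applying Jensen's inequality gives
$$\mathbb E|Y|\ge2b\,\mathbb E\Big|\sum_{t\le n}\xi_t\mathbf 1\{R_t\le\rho\}\Big|-O(1).$$
For each Poisson point $x$, let $n_x$ count the times $1\le t\le n$ at which $x$ is the lowest active point and $R_t\le\rho$. By Khintchine's inequality, the last expectation is at least $\mathbb E(\sum_xn_x^2/2)^{1/2}$.

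The sum $\sum_xn_x=\#\{t\le n:R_t\le\rho\}$ has mean $n\rho$. By Lemma 2 applied to $(R_t)$, its variance is $O(T\rho\lambda(\rho))=o((T\rho)^2)$.

A point with $n_x>0$ has height at most $2\rho$ and is active during the window. The expected number of such points is at most
$$\int_0^{2\rho}\frac{T+\tau(u)}{\tau(u)}\,du\lesssim\frac{T\rho}{\lambda(\rho)} .$$
Apply Chebyshev's inequality to the sum, Markov's inequality to the number of points, and then Cauchy–Schwarz. With probability at least $1/2$,
$$\sum_xn_x^2\gtrsim T\rho\lambda(\rho)\gtrsim\sigma^2 .$$
Hence $\mathbb EY_+=\mathbb E|Y|/2\gtrsim\sigma$. The Paley–Zygmund inequality now gives constants $c_1,c_2>0$ with
$$\mathbb P(Y>c_1\sigma)\ge c_2.\tag{10}$$

*Step 4: the narrowest interval is off center.* Let $\eta\in(0,1)$ be another constant. Suppose the endpoints of $\hat I$ are within $\eta h$ of $-\zeta$ and $\zeta$, and translate $\hat I$ to the right by $h/\mu$. Its mass changes by $O(h^2)$. We also have
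$$Q(\psi(h))=\zeta+h/\mu+O(h^2),\qquad Q(-h)=\zeta-h/\mu+O(h^2).$$
The number of errors in the interval therefore increases by at least
$$Y-CTh^2-2q-\Xi .$$
Here $\Xi$ is the sum of $\sup_{I\subset B}|S_n(I)|$ over the four intervals $B$ of radius $2\eta h$ centered at $\pm\zeta$ and $\pm\zeta+h/\mu$.

Lemma 2 gives $\mathbb E\Xi^2\lesssim\eta\lambda(\eta)\sigma^2$. The definition of $r$ gives $Th^2\le(2\theta)^{3/2}\sigma$, and (3) gives $q=o(\sigma)$. Choose $\theta$ and $\eta$ sufficiently small. By (10) and (1), the early event
$$\mathcal H=\{Y-CTh^2-2q-\Xi\ge1,\ \ \Delta^\circ\le T^{-2/5}\}$$
has probability at least $c_2/2$ for large $T$.

On $\mathcal G\cap\mathcal H$, such a translate would contain $k+1$ errors, contrary to Lemma 1. So some endpoint is displaced by more than $\eta h$. This gives $\max(|v_+|,|v_-|)\ge2c_3r$ for a constant $c_3>0$. By (7), $|v_++v_-|=o(r)$, and therefore $v_*\le-c_3r$.

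Finally, the event $F(\epsilon_{T+1})\in[\alpha/2,\,\alpha/2+c_3r)$ has probability $c_3r$. On it, $\epsilon_{T+1}$ is almost surely a lower member with $-c_3r<V\le0$. The first probability in (9) is thus at least
$$\mathbb P(\mathcal H)\,c_3r-a_q-\mathbb P(\mathcal G^c)\ge c_2c_3r/2-o(r).\qquad∎$$

### A.6 Proof of Theorem 3(b)

Let $A_t$ be i.i.d. with the law of the absolute value of a draw from $F$, and let $m_0$ be their median. Put
$$\epsilon_t=\mathrm{sign}(A_{t-1}-m_0)\,A_t .$$
This process is $1$-dependent with marginal $F$, so it satisfies Assumption 3 with $A=2$. The window determines the sign of $\epsilon_{T+1}$, while $A_{T+1}$ is independent of the window. We describe the residuals when the next sign is negative, and reflect the construction otherwise.

Put $h=c_4\delta^{1/3}$ and $\Gamma=C_2h^2$, with constants chosen below. If $h<r$, exact residuals and Theorem 2 give the claim. Assume therefore that $h\ge r$, and take $\delta_0$ small enough that $\Gamma\le h$ and $h$ is small.

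Let $I_0$ be a narrowest interval for the exact errors, let $w_0=|I_0|$, and let $D$ be the corresponding variable from Lemma 3. By Lemmas 2 and 3, the event
$$\mathcal E=\{D\le h,\ W(4h)\le h^2\}$$
satisfies $\mathbb P(\mathcal E^c)\lesssim r/h$.

On $\mathcal E$, set $\hat\epsilon_t=\zeta+h$ for every $t\le T$ with $\epsilon_t\in(\zeta+h,\,\zeta+h+\Gamma]$. Leave all other residuals exact. The mean squared change is at most $\Gamma^2(L\Gamma+h^2)$. Once $C_2$ is fixed, this is at most $\delta^2$ for a small enough $c_4$. So Assumption 2 holds.

On $\mathcal E$, consider
$$I_1=[\zeta+h-w_0+\Gamma/2,\ \zeta+h+\Gamma].$$
It has length $w_0+\Gamma/2$, and its endpoints are within $4h$ of $-\zeta$ and $\zeta$. By (6),
$$\tilde F(I_1)-\tilde F(I_0)\ge\mu\Gamma/2-Ch^2\ge0$$
when $C_2$ is large. The residuals of the errors in $I_1$ span at most $w_0-\Gamma/2$, so $|\hat I|<w_0$. An interval this short contains fewer than $k$ exact errors. Hence $\hat I$ contains a modified residual, which equals $\zeta+h$.

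Since $w_0\le2\zeta+2D$, the left endpoint of $\hat I$ exceeds $-\zeta+h-2D$ on $\mathcal E$. On $\mathcal E^c\cap\{D<1\}$, it is at least $-\zeta-D$. The test error is therefore missed whenever $D<1$ and
$$A_{T+1}>\zeta-h\mathbf 1_{\mathcal E}+2D .$$
Use the independence of $A_{T+1}$ from the window, together with $F'\ge\mu$ on $[0,\zeta]$. This gives
$$M_T\ge\alpha+2\mu h\,\mathbb P(\mathcal E)-4L\,\mathbb ED-\mathbb P(D=1)\ge\alpha+2\mu c_4\,\delta^{1/3}-Cr.\qquad∎$$
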